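# Geometric and polynomial convergence of value-iteration in stationary linear programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper considers undiscounted value-iteration for multistage linear programs with stationary data and a bounded feasible set. These include Markov Decision Problems with resource constraints in every period. We assume that the iterates of each concave Lipschitz terminal reward are uniformly Lipschitz. No uniqueness, nondegeneracy or interiority assumption is made.

A matrix pencil, obtained from the steady-state program, determines an index $\kappa\in\{0,1,2,\dots,\infty\}$. Up to an additive constant, the effect of the terminal reward always dies out if and only if $\kappa\ge1$. It does so geometrically if $\kappa=\infty$, and with worst-case order exactly $n^{-\kappa}$ if $1\le\kappa<\infty$.

In addition, we show that the iterates minus their linear trend are asymptotically quasi-periodic, and we give the necessary and sufficient condition for them to converge for all terminal rewards. A single resource constraint, added to a Markov Decision Problem with positive transition probabilities, can produce any finite $\kappa$.

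KEY WORDS & PHRASES: *value-iteration; stationary linear programs; constrained Markov Decision Problems; rate of convergence; von Neumann facet; matrix pencil.*

## 1. INTRODUCTION AND SUMMARY

The value-iteration equations for an undiscounted stationary linear program are

$$V_{n+1}=QV_n,\qquad n=0,1,\dots \tag{1.1}$$

$$QV(x)=\max\{q\cdot w+V(Bw)\mid w\in\Pi,\ Aw=x\},\qquad x\in X. \tag{1.2}$$

Here $\Pi$ is a non-empty bounded polyhedron of activities, and $A,B$ are linear maps into $\mathbb R^d$. Activity $w$ takes the state $Aw$ into the state $Bw$ and earns $q\cdot w$. We put $X=A\Pi$ and assume $B\Pi\subseteq X$. A *terminal reward* is a concave Lipschitz function $V_0$ on $X$. Thus $V_n(x)$ is the optimal value of the $n$-period staircase program starting in $x$.

A finite Markov Decision Problem (MDP) is the case where $w$ is a vector of state-action frequencies and $X$ is the simplex of distributions. For linear $V_0$, (1.1) is then ordinary value-iteration. Linear constraints on $w$ give the fluid relaxations of restless bandits and weakly coupled MDPs (cf. [4]). Linear models of production and capital accumulation have the form (1.2) as well.

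For MDPs, BROWN [1] showed that the iterates stay within a bounded distance of a linear trend. SCHWEITZER & FEDERGRUEN characterized convergence in [13], and proved in [14] that any convergence is geometric, whatever the chain structure. LINS [9] extended the latter result to piecewise affine nonexpansive maps in finite dimension. These arguments do not reach (1.2), where $Q$ acts on a space of functions.

For general linear models, GRINOLD [6] studied finite-horizon approximations. The closest work is that of McKENZIE [10], [11]. He showed that optimal paths approach a face of the technology, the von Neumann facet, and studied the motion on this face through its characteristic roots. Absence of roots of modulus one appears there as a condition for convergence of paths. Exponential turnpike theorems such as [2] and [16] rest on strict dissipativity or second-order conditions, which linear programs need not satisfy. Spectral criteria for linear-quadratic problems are given in [7], and turnpike estimates of order $1/n$ for certain control systems in [15]. We know of no earlier determination of the possible rates for (1.1).

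In this paper we address this question under one condition:

**(H)** For every terminal reward $V$, the functions $Q^nV$, $n\ge0$, have a common Lipschitz constant.

It holds under complete recourse, for MDPs with a constant maximal gain rate, and for a standard class of constrained MDPs (lemma 2.1).

Consider the *steady-state program*

$$g=\max\{q\cdot w\mid w\in\Pi,\ Aw=Bw\}. \tag{1.3}$$

Let $F$ be the smallest face of $\Pi$ containing all of its optimal solutions. Let $D$ be the linear space parallel to $F$, and $A_F,B_F$ the restrictions of $A,B$ to $D$. Call a Jordan block of the pencil $zA_F-B_F$ *critical* if its eigenvalue has modulus one. Define

$$\kappa=(\text{smallest size of a critical block})-1, \tag{1.4}$$

with $\kappa=\infty$ if there is no critical block.

Our main result (th. 4.1) is that, under (H), this index determines the order of convergence.

- If $\kappa=\infty$, then $V_n-ng$ converges geometrically.
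- If $1\le\kappa<\infty$, the error is $O(n^{-\kappa})$. For a suitable terminal reward it is at least a positive multiple of $n^{-\kappa}$ for every $n$.
- In both cases the limit is independent of $V_0$ up to a constant. If $\kappa=0$, the effect of $V_0$ can persist forever.

So when end effects vanish, their worst-case decay is either at least geometric or an exact integer power of the horizon. Note that it is the *smallest* critical block that sets the power.

Th. 5.1 covers $\kappa=0$ as well. Under (H), $V_n-ng$ is asymptotically quasi-periodic. It converges for all terminal rewards if and only if every critical block of size one has eigenvalue $1$, and the error is then $O(n^{-1/2})$.

One should point out that these results do not contain the multichain theorem of [14]. Condition (H) forces a constant gain rate, and for $\kappa=0$ we prove no geometric rate. Examples 2 and 3 show that none exists in general.

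Section 2 contains the notation and the duality theory. In section 3 we study the evolution of optimal states and prices. The rates are obtained in section 4, and the case $\kappa=0$ is treated in section 5. In section 6 we show that $\kappa\in\{0,\infty\}$ for ordinary MDPs, whereas one resource constraint permits every finite value.

## 2. NOTATION AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|V\|=\max_X|V|$ and $\|V\|_d=\max_XV-\min_XV$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the data and on the Lipschitz bound $K$ introduced below.

The program (1.3) is feasible, since any limit point of the averages of an infinite feasible plan satisfies its constraints.

In an MDP with rewards $q_i^k$ and transition probabilities $P_{ij}^k$, the activity $w=(w_{ik})$ is a probability vector, with

$$(Aw)_i=\sum_kw_{ik},\qquad (Bw)_j=\sum_{i,k}w_{ik}P_{ij}^k .$$

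**LEMMA 2.1.** *Condition* (H) *holds in each of the following cases.*

(a) *For all $x,y\in X$ there is a $w\in\Pi$ with $Aw=x$, $Bw=y$ (complete recourse).*

(b) *The program is an MDP whose maximal gain rate is the same in all states.*

(c) *The program is an MDP with additional constraints $\sum_{i,k}c^l_{ik}w_{ik}\le\alpha_l$, where $c^l_{ik},\alpha_l\ge0$. Every state has an alternative $0$ with $c^l_{i0}=0$ for all $l$. There are a state $j$ and an $\epsilon>0$ with $P_{ij}^k\ge\epsilon$ for all $i,k$.*

PROOF. (a) The best one-period reward $r(x,y)$ is a finite polyhedral function on $X\times X$, hence Lipschitz. Every $QV=\max_y\{r(\cdot,y)+V(y)\}$ inherits its Lipschitz constant.

(b) By [1], the $n$-period values with zero terminal reward differ between states by at most some $b$, independent of $n$. Take a Markov policy that is optimal from $x$. Starting from $x'$, let the mass $\min(x,x')$ follow this policy, and let the rest follow a policy that is optimal for zero terminal reward. At most $b|x-x'|_1$ of running reward is lost, and the final distribution moves by at most $|x-x'|_1$.

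(c) Let $w$ be feasible for $x$. In each state with $x_i'<x_i$, multiply the $w_{ik}$ by $x_i'/x_i$. In the other states, put the extra mass on alternative $0$. This gives a $w'$ feasible for $x'$, with $|w-w'|_1=|x-x'|_1$ and $|Bw-Bw'|_1\le(1-\epsilon)|x-x'|_1$. Hence, in the norm $|\cdot|_1$,
$$\mathrm{Lip}(QV)\le\max|q_i^k|+(1-\epsilon)\mathrm{Lip}(V).\qquad\square$$

From here on (H) is assumed.

Write $\Pi=\{w\mid\sigma_j(w)\ge0\text{ for all }j\}$ with finitely many affine functions $\sigma_j$. By the strict complementarity theorem of GOLDMAN & TUCKER [5], there are an optimal solution $\bar w$ of (1.3), a vector $\bar p$ and multipliers $\mu_j\ge0$ such that

$$g-q\cdot w+\bar p\cdot(Aw-Bw)=\sum_j\mu_j\sigma_j(w)\quad\text{for all }w, \tag{2.1}$$

and $\mu_j>0$ exactly when $\sigma_j(\bar w)=0$. The face on which these $\sigma_j$ vanish contains all optimal solutions and has $\bar w$ in its relative interior. It is therefore $F$.

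Put $\bar x=A\bar w$ and $X_0=X-\bar x$, and define the *loss*

$$\ell(x,y)=\min\Big\{\sum_j\mu_j\sigma_j(w)\ \Big|\ w\in\Pi,\ Aw=\bar x+x,\ Bw=\bar x+y\Big\},$$

with $\min\emptyset=+\infty$. This is a convex polyhedral function with bounded domain. Its conjugate $\ell^*$ is finite and polyhedral. Define also

$$\mathcal R=\{(Au,Bu)\mid u\in D\},\qquad \mathcal R'=\{(p,p')\mid p\cdot x=p'\cdot y\ \text{ for all }(x,y)\in\mathcal R\}.$$

**LEMMA 2.2.** *There is a $c>0$ such that:*

(a) *$\ell(x,y)\ge c\operatorname{dist}((x,y),\mathcal R)$, and $\ell(x,y)=0$ if $(x,y)\in\mathcal R$ and $|(x,y)|\le c$.*

(b) *$\ell^*(p,-p')\ge c\operatorname{dist}((p,p'),\mathcal R')$, and $\ell^*(p,-p')=0$ if $(p,p')\in\mathcal R'$ and $|(p,p')|\le c$.*

PROOF. On $\Pi$ the right-hand side of (2.1) equals $\sum\mu_j|\sigma_j(w)|$. This is a seminorm in $w-\bar w$ with kernel $D$, which gives the inequality in (a). The equality follows because $\bar w+u\in F$ for all small $u\in D$.

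By (a), $\ell^*(\xi)\ge\max\{\xi\cdot u\mid u\in\mathcal R,\ |u|\le c\}=c\operatorname{dist}(\xi,\mathcal R^\perp)$. If $\xi\in\mathcal R^\perp$ and $|\xi|\le c$, then $\xi\cdot u\le c\operatorname{dist}(u,\mathcal R)\le\ell(u)$ for all $u$, so $\ell^*(\xi)=0$. Finally, $(p,p')\in\mathcal R'$ means $(p,-p')\in\mathcal R^\perp$. $\square$

To a terminal reward $V$ we associate the convex function $f(x)=\bar p\cdot x-V(\bar x+x)$ on $X_0$. We put

$$Tf(x)=\min_y\{\ell(x,y)+f(y)\},\qquad f^*(p)=\max_{y\in X_0}\{p\cdot y-f(y)\}.$$

By (2.1),

$$T^nf(x)=ng+\bar p\cdot x-Q^nV(\bar x+x). \tag{2.2}$$

It therefore suffices to study $T$. Let $K$ be a common Lipschitz constant of the $T^nf$, for the finitely many $f$ under consideration. Since $\min f\le T^nf(0)\le f(0)$, the $T^nf$ are uniformly bounded.

For a *state path* $(x_t)$ and a *price path* $(p_t)$ we write

$$a_t=\ell(x_t,x_{t+1})\ge0,\qquad b_t=\ell^*(p_t,-p_{t+1})\ge0.$$

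A state path is *lossless* if all $a_t=0$, and a price path is lossless if all $b_t=0$. By the definition of the conjugate, any two paths satisfy

$$a_t+b_t\ge p_t\cdot x_t-p_{t+1}\cdot x_{t+1},\qquad f(x_n)+f^*(p_n)\ge p_n\cdot x_n. \tag{2.3}$$

**LEMMA 2.3.** *Fix $x\in X_0$ and $n\ge1$.*

(a) *Every price path satisfies $T^nf(x)\ge p_0\cdot x-\sum_{t<n}b_t-f^*(p_n)$.*

(b) *Equality holds for some price path with $|p_t|\le K$ for all $t$. Together with any optimal state path from $x_0=x$, it gives equality throughout* (2.3).

PROOF. Part (a) follows by summing (2.3). For (b), put $y_{-1}=x$ and minimize

$$\sum_{t<n}\ell(x_t,y_t)+f(x_n)+K\sum_{t=0}^n|y_{t-1}-x_t|$$

over $(x_t,y_t)\in\operatorname{dom}\ell$ and $x_n\in X_0$. Since each $T^jf$ is $K$-Lipschitz, backward induction shows that the minimum is $T^nf(x)$.

Now write $K|y_{t-1}-x_t|=\max_{|p_t|\le K}p_t\cdot(y_{t-1}-x_t)$. All sets involved are compact and convex, so the minimax theorem allows us to interchange minimum and maximum. The inner minimum is then the right-hand side in (a). This proves the first assertion. For the second, note that the slacks in (2.3) are non-negative and sum to zero. $\square$

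We call two paths as in (b) an *optimal pair*. Writing $e_t=a_t+b_t$, an optimal pair satisfies

$$e_t=p_t\cdot x_t-p_{t+1}\cdot x_{t+1},\qquad \sum_{t<n}e_t\le C. \tag{2.4}$$

The use of $p_t\cdot x_t$ as a monotone quantity is classical in turnpike theory (cf. ROCKAFELLAR [12]).

## 3. THE EVOLUTION OF STATES AND PRICES

We use Kronecker's canonical form of the pencil $zA_F-B_F$ (cf. [3], ch. XII). Let $N$ denote the shift matrix of size $k$, so that $(Nx)_i=x_{i+1}$ for $i<k$ and $(Nx)_k=0$. In a suitable basis of $\mathbb C^d$, the complexification of $\mathcal R$ is a direct sum of relations of three types:

(K1) $y=Mx$, where $M$ is a Jordan block with eigenvalue $z$;

(K2) $x=Ny$, possibly together with $y_1=0$;

(K3) $y_i=x_{i+1}$ for $i<k$, with $y_k$ unrestricted.

Type (K2) comprises the infinite blocks and the tall singular blocks. Type (K3) comprises the wide singular blocks.

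Prices are written in the dual basis. Then the bilinear product $p\cdot x$ is the sum of the contributions of the blocks, and $\mathcal R'$ splits accordingly. In (K1) it reads $p=M^Tp'$. In (K3) it implies $p=N^Tp'$. In a critical block we choose the basis so that $M=z(I+N)$.

Let $z_1,\dots,z_r$ be the eigenvalues of the critical blocks of size one; $r=0$ exactly when $\kappa\ge1$. Let $\zeta(x),\pi(p)\in\mathbb C^r$ be the corresponding coordinates of $x$ and $p$.

The following lemma is the key estimate. It says that bounded states and prices which nearly obey $\mathcal R$ and $\mathcal R'$ are nearly orthogonal, except in the critical blocks of size one.

**LEMMA 3.1.** *Let $L\ge1$, and let $x_s,p_s$ $(|s|\le L)$ be bounded by a fixed constant, on which $C$ may depend. Suppose that*

$$\operatorname{dist}((x_s,x_{s+1}),\mathcal R)+\operatorname{dist}((p_s,p_{s+1}),\mathcal R')\le d_s,\qquad -L\le s<L,$$

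*and put $\delta=\sum_sd_s$. There is a $\lambda\in(0,1)$, depending only on the data, such that:*

(a) *If $\kappa=\infty$, then $|p_0\cdot x_0|\le C\big(\lambda^L+\sum_{0\le s<L}\lambda^sd_s\big)$. Only the terms with $s\ge0$ are needed here.*

(b) *If $1\le\kappa<\infty$, then $|p_0\cdot x_0|\le C(L^{-\kappa}+\delta)$.*

(c) *In all cases, $|p_0\cdot x_0|\le C\big(L^{-1}+\delta+\min\{|\zeta(x_0)|,|\pi(p_0)|\}\big)$.*

PROOF. We bound the contribution of each block. Every linear equation valid on $\mathcal R$ or $\mathcal R'$ holds at step $s$ with an error $O(d_s)$.

I) *Non-critical blocks.* One of the two sequences, say $u$, satisfies

$$u_s=Su_{s+1}+O(d_s)$$

for a matrix $S$ of spectral radius less than one. Indeed, take:

- $u=x$ and $S=M^{-1}$ in (K1) with $|z|>1$;
- $u=p$ and $S=M^T$ in (K1) with $|z|<1$;
- $u=x$ and $S=N$ in (K2);
- $u=p$ and $S=N^T$ in (K3).

Iterating gives $|u_0|\le C(\lambda^L+\sum_{0\le s<L}\lambda^sd_s)$. The other sequence is bounded, so the contribution satisfies the bound in (a).

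II) *Critical blocks of size $k\ge2$.* Replace $x_s$ by $z^{-s}x_s$ and $p_s$ by $z^sp_s$. This leaves the product unchanged and reduces us to $M=I+N$. For an integer $h$ with $k\le h\le L$, and for $0\le j\le h$,

$$x_j=(I+N)^jx_0+O(h^{k-1}\delta),\qquad p_{-j}=(I+N^T)^jp_0+O(h^{k-1}\delta).$$

Take the first coordinate of the former equation and the last coordinate of the latter. The polynomials

$$\sum_{i<k}\binom ji x_{0,i+1}\qquad\text{and}\qquad\sum_{i<k}\binom ji p_{0,k-i}$$

are then $O(\beta)$ at $j=0,\dots,h$, where $\beta=1+h^{k-1}\delta$.

Apply Lagrange interpolation at $k$ equally spaced integers with spacing $\lfloor h/k\rfloor$. It shows that the $i$-th derivatives of both polynomials are $O(\beta h^{-i})$ on $[0,h]$. The same bound follows for their $i$-th differences at $0$, which are $x_{0,i+1}$ and $p_{0,k-i}$. Hence every product $p_{0,i}x_{0,i}$ is $O(\beta^2h^{1-k})$.

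Now choose $h=\lfloor\min\{L,\delta^{-1/(k-1)}\}\rfloor$. If $h\ge k$, then $\beta\le2$, and the contribution is

$$O(L^{1-k}+\delta).$$

If $h<k$, then $L^{1-k}+\delta$ is bounded away from zero, and the same estimate holds trivially.

III) *Critical blocks of size one.* These contribute $\pi(p_0)\cdot\zeta(x_0)$.

Adding the contributions proves all three parts. $\square$

By lemma 2.2 we may always take $d_s=(a_s+b_s)/c$, even if the two paths belong to different problems.

For $\kappa\ge1$ put $\varepsilon(t)=t^{-\kappa}$ if $\kappa$ is finite, and $\varepsilon(t)=\rho^t$ if $\kappa=\infty$. Here $\rho<1$ depends on the data and on $K$, and may be increased finitely many times.

**THEOREM 3.2.** *Let $\kappa\ge1$.*

(a) *Every optimal pair of horizon $n$ satisfies*
$$E(t):=\sum_{t\le s<n-t}e_s\le C\varepsilon(t),\qquad1\le t\le n/2.$$

(b) *Take the state path $(x_t)$ of one optimal pair and the price path $(p'_t)$ of another, possibly with different initial states, terminal rewards and horizons. If $t$ and $t'$ are at distance at least $m\ge1$ from both ends of their respective horizons, then $|p'_{t'}\cdot x_t|\le C\varepsilon(m)$.*

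PROOF. (a) By (2.4), $E(t)\le C$ and

$$E(t)\le|p_t\cdot x_t|+|p_{n-t}\cdot x_{n-t}|,\qquad 0\le t\le n/2. \tag{3.1}$$

*The case $\kappa<\infty$.* We use the hole-filling device of elliptic regularity theory [17]. Let $2L\le t\le n/2$. Apply lemma 3.1(b) to both terms of (3.1) at time $t-L$. The two windows together carry the loss $E(t-2L)-E(t)$, so

$$E(t)\le E(t-L)\le C\big(L^{-\kappa}+E(t-2L)-E(t)\big).$$

Hence $E(t)\le\theta E(t-2L)+L^{-\kappa}$, where $\theta=C/(1+C)<1$ is independent of $L$.

Choose $\tau\in(0,\tfrac14)$ with $\theta':=\theta(1-2\tau)^{-\kappa}<1$. For $t\ge2/\tau$ take $L=\lfloor\tau t\rfloor$. Then

$$t^\kappa E(t)\le\theta'(t-2L)^\kappa E(t-2L)+(2/\tau)^\kappa .$$

By induction on $t$, the quantity $t^\kappa E(t)$ is bounded independently of $n$.

*The case $\kappa=\infty$.* Put $\nu(s)=\min(s,n-1-s)$. Apply lemma 3.1(a) to both terms of (3.1), with windows extending to the end of the horizon. This gives

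$$E(t)\le C\lambda^t+C\sum_s\lambda^{|\nu(s)-t|}e_s .$$

Multiply by $\omega^t$, where $1<\omega\le\lambda^{-1/2}$, and sum over $0\le t\le n/2$. The term $e_s$ occurs in $E(t)$ exactly when $t\le\nu(s)$, so

$$\sum_se_s\frac{\omega^{\nu(s)+1}-1}{\omega-1}\le C+C\sum_se_s\omega^{\nu(s)},$$

with $C$ independent of $\omega$. Choose $\omega$ so that $1/(\omega-1)\ge2C$. In view of (2.4), $\sum_se_s\omega^{\nu(s)}$ is then bounded independently of $n$. Hence $E(t)\le C\omega^{-t}$.

(b) The case $m=1$ is trivial. For $m\ge2$, apply lemma 3.1 with $L=\lfloor m/2\rfloor$. By (a), the loss of either path in its window is at most $C\varepsilon(\lceil m/2\rceil)$. $\square$

Part (a) is a turnpike theorem. Along any optimal plan, the distances of the activities $w_s$ from the affine hull of $F$, summed over $t\le s<n-t$, are $O(\varepsilon(t))$.

## 4. GEOMETRIC AND POLYNOMIAL CONVERGENCE

We now prove our main result.

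**THEOREM 4.1.** *Assume* (H).

(a) *If $\kappa\ge1$, the equation $QV^*=V^*+g$ has a concave Lipschitz solution, unique up to a constant. For every terminal reward $V$ there are constants $\gamma(V)$, $C$ and $\rho<1$, depending on $V$, such that for all $n\ge1$*

$$\|Q^nV-ng-V^*-\gamma(V)\|\le\begin{cases}C\rho^n&\text{if }\kappa=\infty,\\ Cn^{-\kappa}&\text{if }\kappa<\infty.\end{cases}$$

(b) *If $1\le\kappa<\infty$, there are a terminal reward $V$, a state $x$ and a $c>0$ such that*

$$|Q^nV(x)-ng-V^*(x)-\gamma(V)|\ge cn^{-\kappa}\qquad\text{for all }n\ge1.$$

(c) *If $\kappa=0$, there are terminal rewards $V,V'$ with $\inf_{n\ge1}\|Q^nV-Q^nV'\|_d>0$.*

PROOF. (a) Fix $m\ge1$. For an optimal pair of horizon $n\ge2m$, define its *head* and its *tail* by

$$\Theta=\sum_{t<m}a_t,\qquad\Lambda=\sum_{n-m\le t<n}a_t+f(x_n).$$

By th. 3.2(a),

$$T^nf(x)=\Theta+\Lambda+O(\varepsilon(m)). \tag{4.1}$$

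Consider a second optimal pair, denoted by primes, of horizon $n'\ge2m$.

Suppose first that both pairs start in the same state. Sum (2.3) over $t<m$ for the paths $(x_t)$ and $(p'_t)$, and subtract the corresponding equalities for $(x'_t)$ and $(p'_t)$. This gives

$$\Theta'-\Theta\le p'_m\cdot(x_m-x'_m).$$

By th. 3.2(b) and symmetry, $|\Theta-\Theta'|\le C\varepsilon(m)$.

Suppose next that both pairs have the same $f$. Align the ends of the two horizons and argue in the same way on the last $m$ steps, including the terminal inequality in (2.3). This gives

$$\Lambda'-\Lambda\le p'_{n'-m}\cdot(x'_{n'-m}-x_{n-m}),$$

and hence $|\Lambda-\Lambda'|\le C\varepsilon(m)$.

Let $\Theta_m(x)$ be the head of an optimal pair with initial state $x$, terminal function $0$ and horizon $2m$. Let $\Lambda_m(f)$ be the tail of an optimal pair with initial state $0$, terminal function $f$ and horizon $2m$. Then (4.1) becomes

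$$T^nf(x)=\Theta_m(x)+\Lambda_m(f)+O(\varepsilon(m))\qquad\text{for all }n\ge2m,\ x\in X_0.$$

The two main terms do not depend on $n$. Therefore $T^nf$ converges uniformly to a function $T^\infty f$, with error $O(\varepsilon(\lfloor n/2\rfloor))$. Moreover,

$$T^\infty f(x)-T^\infty f(0)=\lim_m\,[\Theta_m(x)-\Theta_m(0)]$$

does not depend on $f$.

The limit is convex and Lipschitz. It is a fixed point of $T$, because $T$ is nonexpansive in $\|\cdot\|$. Any convex Lipschitz fixed point equals its own limit, so it is unique up to a constant. Now use (2.2).

(b) and (c). Let $\kappa<\infty$, and take a critical block of size $\kappa+1$ with eigenvalue $z$. Let $u$ be the first unit vector of this block. The sequences

$$x_t=z^tu,\qquad p_t=z^{-t}(I+N^T)^{-t}u,$$

extended by zero in the other blocks, obey the complexified relations $\mathcal R$ and $\mathcal R'$. They satisfy $p_0\cdot x_0=1$ and $|p_t|\le C(1+t)^\kappa$ for $t\ge0$.

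Take real or imaginary parts in the original coordinates, and change a sign if necessary. We obtain a bounded real solution $(\xi_t)$ of $\mathcal R$ and a real solution $(\eta_t)$ of $\mathcal R'$, with

$$\eta_0\cdot\xi_0>0,\qquad|\eta_t|\le C(1+t)^\kappa .$$

By lemma 2.2 we may scale $(\xi_t)$ so that it is lossless. For the same reason there is a $c>0$ such that, for every $n\ge1$, the price path $cn^{-\kappa}\eta_t$, $0\le t\le n$, is lossless and has norm at most $1$.

Take $f(y)=|y|$, so that $f^*(p)=0$ for $|p|\le1$. Lemma 2.3(a) yields

$$T^nf(\xi_0)\ge cn^{-\kappa}\,\eta_0\cdot\xi_0 .$$

On the other hand, with $f_0\equiv0$ we have

$$T^nf(0)=T^nf_0(0)=T^nf_0(\xi_0)=0 .$$

For $\kappa=0$ this proves (c). For $\kappa\ge1$, part (a) shows that $T^\infty f-T^\infty f_0$ is constant. It vanishes at $0$, so $T^\infty f(\xi_0)=0$, which proves (b). $\square$

**COROLLARY 4.2.** *Assume* (H) *and $\kappa\ge1$. Consider the rolling-horizon rule that, in each state $x$, chooses an activity attaining $QV_n(x)$. Its long-run average reward is at least $g-C\varepsilon(n)$.*

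PROOF. By th. 4.1(a), $V_{n+1}\ge V_n+g-C\varepsilon(n)$. Hence the reward in period $t$ is at least $g-C\varepsilon(n)+V_n(x_t)-V_n(x_{t+1})$. Sum over $t$. $\square$

## 5. CRITICAL BLOCKS OF SIZE ONE

When $\kappa=0$, the coordinates $\zeta$ carry information across the entire horizon. They play the role that the subchains and their periods play in an MDP. Put $\mathbf z^n=(z_1^n,\dots,z_r^n)$, and let $G$ be the closure of $\{\mathbf z^n\mid n\ge0\}$. It is a compact group, trivial if $r=0$.

**THEOREM 5.1.** *Assume* (H).

(a) *For every terminal reward $V$ there is a continuous function $\Phi$ on $X\times G$ such that*
$$\|Q^nV-ng-\Phi(\cdot,\mathbf z^n)\|\to0 .$$

(b) *If all $z_j$ are roots of unity, the error in* (a) *is $O(n^{-1/2})$.*

(c) *$Q^nV-ng$ converges for every terminal reward $V$ if and only if $z_j=1$ for all $j$.*

PROOF. Fix $f$, $x$, a large $n$, and $m\ge0$. Take optimal pairs $(x_t,p_t)$ and $(x'_t,p'_t)$ for the horizons $n$ and $n+m$. Put $L=\lfloor\sqrt n\rfloor$. There are $\lfloor n/(2L)\rfloor$ disjoint windows of length $2L$ in the shorter horizon. By (2.4) we can therefore choose $t\in[L,n-L]$ with

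$$\delta:=\sum_{t-L\le s<t+L}(e_s+e'_s+e'_{s+m})\le Cn^{-1/2}. \tag{5.1}$$

Let $(y_s)_{s\in\mathbb Z}$ be a lossless state path. Let $(\eta_s)_{s\in\mathbb Z}$ be a lossless price path, bounded by a fixed constant.

Sum (2.3) for the price path $p'$ against the three successive pieces $(x_0,\dots,x_t)$, $(y_0,\dots,y_m)$ and $(x_t,\dots,x_n)$. By lemma 2.3(b),

$$T^{n+m}f(x)-T^nf(x)\le p'_t\cdot(x_t-y_0)-p'_{t+m}\cdot(x_t-y_m).$$

Likewise, sum (2.3) for the state path $x'$ against $(p_0,\dots,p_t)$, $(\eta_0,\dots,\eta_m)$ and $(p_t,\dots,p_n)$. This gives

$$T^nf(x)-T^{n+m}f(x)\le(p_t-\eta_0)\cdot x'_t-(p_t-\eta_m)\cdot x'_{t+m}.$$

For $i\in\{0,m\}$, apply lemma 3.1(c) to the sequences $x_{t+s}-y_{i+s}$ and $p'_{t+i+s}$, and also to the sequences $x'_{t+i+s}$ and $p_{t+s}-\eta_{i+s}$. Lossless paths obey $\mathcal R$ and $\mathcal R'$ exactly. Hence (5.1) bounds the defects, and

$$\zeta_j(y_m)=z_j^m\zeta_j(y_0),\qquad\pi_j(\eta_m)=z_j^{-m}\pi_j(\eta_0).$$

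We conclude that

$$|T^{n+m}f(x)-T^nf(x)|\le C\big(n^{-1/2}+|\mathbf z^{n+m}-\mathbf z^n|+|\zeta(x_t-y_0)|+|\pi(p_t-\eta_0)|\big). \tag{5.2}$$

(a) Take any sequence of choices of $(n,m,x)$ with $n\to\infty$. Along a subsequence, $x_{t+s}$ and $p_{t+s}$ converge for every $s\in\mathbb Z$. By (5.1) the limits are lossless paths, and the price path is bounded by $K$. Using them as $y$ and $\eta$ makes the last two terms of (5.2) tend to zero. Therefore

$$\|T^{n+m}f-T^nf\|\le C|\mathbf z^{n+m}-\mathbf z^n|+o(1)\qquad(n\to\infty), \tag{5.3}$$

uniformly in $m$.

Every $\chi\in G$ is the limit of $\mathbf z^n$ along some sequence $n\to\infty$. By (5.3), $T^nf$ converges uniformly along any such sequence, to a limit $\Psi(\cdot,\chi)$ that depends only on $\chi$. The function $\Psi$ is Lipschitz in both arguments.

Let $m\to\infty$ in (5.3) in such a way that $\mathbf z^m\to(1,\dots,1)$. This gives $\|T^nf-\Psi(\cdot,\mathbf z^n)\|\to0$. Now use (2.2).

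(b) Let $z_j^J=1$ for all $j$, and let $m$ be a multiple of $J$. Put $h=\lfloor L/J\rfloor$ and

$$u_i=\frac1h\sum_{l<h}x_{t+i+lJ},\qquad i=0,\dots,J.$$

By convexity $\ell(u_i,u_{i+1})\le\delta/h$, and by telescoping $|u_J-u_0|\le C/h$. Since $\zeta_j(x_{s+1})=z_j\zeta_j(x_s)+O(a_s)$, we also have $\zeta(u_0)=\zeta(x_t)+O(\delta)$.

The lossless state paths of period $J$ form a non-empty polyhedron, and $(u_i)$ violates its defining inequalities by $O(1/L)$. HOFFMAN's bound [8] states that the distance to a fixed non-empty polyhedron is at most a constant times the largest violation. Hence there is a lossless path $y$ of period $J$ within $O(1/L)$ of $(u_i)$. It satisfies $|\zeta(x_t-y_0)|\le Cn^{-1/2}$.

The same argument, with the polyhedral function $\ell^*$, gives a bounded lossless price path $\eta$ with $|\pi(p_t-\eta_0)|\le Cn^{-1/2}$. Insert both in (5.2), and let $m\to\infty$ through the multiples of $J$.

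(c) Sufficiency follows from (a). For necessity, take a critical block of size one with eigenvalue $z\ne1$. As in the proof of th. 4.1(b), there are a lossless real state path $(\xi_t)$ and a complex solution $z^{-t}v$ of $\mathcal R'$ with $v\cdot\xi_0\ne0$. Multiply $v$ by a complex scalar so that $v$ is small and $v\cdot\xi_0>0$.

Let $f(y)=\operatorname{Re}v\cdot y$, and put $\eta_t=\operatorname{Re}(z^{n-t}v)$. This price path is lossless, $f^*(\eta_n)=0$, and $\eta_t\cdot\xi_t$ is constant in $t$. By lemma 2.3(a),

$$\eta_0\cdot\xi_0\le T^nf(\xi_0)\le f(\xi_n)=\eta_0\cdot\xi_0 .$$

So $T^nf(\xi_0)=(v\cdot\xi_0)\operatorname{Re}z^n$, which does not converge. $\square$

## 6. THE SIZE OF κ

We first explain why polynomial rates of the kind in th. 4.1(b) are absent from the theory of ordinary MDPs.

**THEOREM 6.1.** *In an MDP without additional constraints, every critical block has size one. Hence $\kappa\in\{0,\infty\}$.*

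PROOF. The space $D$ consists of the vectors with sum zero that are carried by the support of $\bar w$. Let $R$ be the set of states occurring in this support. Since $A\bar w=B\bar w$, the alternatives in the support do not lead out of $R$.

The condition $(p,p')\in\mathcal R'$ says that $p_i-\sum_jP^k_{ij}p'_j$ has the same value for all $(i,k)$ in the support. Hence the oscillation of $p$ over $R$ is at most that of $p'$. Along any solution of $\mathcal R'$, real or complex, the oscillation over $R$ therefore stays bounded as $t\to-\infty$.

A critical block of size at least two would give a solution $(p_t)$, and a vector $x$ in that block, with $p_t\cdot x$ unbounded as $t\to-\infty$. But $x$ lies in the complexified range of $A_F$, so it has sum zero and is carried by $R$. This is a contradiction. $\square$

One constraint suffices to destroy this property.

**EXAMPLE 1.** Fix $k\ge1$. There are states $0,\dots,k$ and two alternatives, active and passive. With probability $\frac12$ the next state is uniformly distributed. Otherwise:

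- state $i$ moves to $i+1$ for $1\le i<k$, and state $k$ moves to $0$;
- state $0$ moves to $1$ if active, and stays at $0$ if passive.

Let $x_i$ be the mass in state $i$, and let $w_i\in[0,x_i]$ be its active part. With $c_i=2^i\binom ki$, the resource constraint and the reward are

$$\sum_{i=0}^kc_iw_i\le\alpha,\qquad\qquad\sum_{i=0}^kc_iw_i-\sum_{i=1}^k(x_i-w_i).$$

All transition probabilities are positive, and (H) holds by lemma 2.1(c).

Put $u=1/(2k+2)$ and define

$$\bar w_0=\tfrac u2,\qquad \bar x_1=u+\tfrac12\bar w_0,\qquad \bar x_{i+1}=u+\tfrac12\bar x_i\quad(1\le i<k),\qquad \bar x_0=1-\sum_{i\ge1}\bar x_i .$$

Put $\bar w_i=\bar x_i$ for $i\ge1$, and choose $\alpha=\sum_ic_i\bar w_i$. This is a steady state, with $\bar x_0>2u>\bar w_0$.

The reward never exceeds $\alpha$. It equals $\alpha$ exactly on the face where the resource constraint is tight and $w_i=x_i$ for all $i\ge1$. Our steady state lies in the relative interior of this face, which is therefore $F$.

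On $F$, the deviations $\xi_1,\dots,\xi_k$ of $x_1,\dots,x_k$ from the steady state serve as coordinates. They evolve by

$$\xi_1'=-\tfrac12\sum_{i=1}^kc_i\xi_i,\qquad\xi'_{i+1}=\tfrac12\xi_i .$$

This is a scaled companion matrix with characteristic polynomial $\sum_{i=0}^kc_i2^{-i}z^{k-i}=(z+1)^k$. It has a single Jordan block, so $\kappa=k-1$.

For $k=1$, value-iteration fails to converge for some terminal reward. For $k\ge2$, it always converges, with worst-case order exactly $n^{-(k-1)}$.

Since $1$ is not an eigenvalue, the optimal steady state is unique. So $F$, and with it $\kappa$, is unchanged by every sufficiently small perturbation of the rewards.

The last two examples show that the geometric convergence theorem of [14] has no counterpart for $\kappa=0$. In both, all transitions within $X$ are allowed, so (H) holds and $g=0$. The piecewise linear costs are brought into the form (1.2) by bounded auxiliary variables.

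**EXAMPLE 2.** Let $X=[0,1]^2$. The transition from $(u,v)$ to $(u',v')$ costs

$$|u'-u|+\max\{0,|v'-v|-u\}.$$

Thus $u$ is a capacity that is costly to change, and $v$ moves freely at speed at most $u$. The relation $\mathcal R$ is $u'=u$. The only critical block has size one and eigenvalue $1$, so value-iteration converges for all terminal rewards.

Take $V(u,v)=v-1$ and $n\ge2$. A plan starting in $(0,0)$ whose largest capacity is $U$ loses at least $U+\max\{0,1-(n-1)U\}\ge1/(n-1)$. Building the capacity $1/(n-1)$ in the first period attains this bound. Hence

$$Q^nV(0,0)=-\frac1{n-1}.$$

The exponent $\frac12$ in th. 5.1(b) therefore cannot be raised beyond $1$. We do not know its best value.

**EXAMPLE 3.** Let $X=[-1,1]^2$, and let the transition from $x$ to $y$ cost $|y-Rx|_1$. Here $R$ is the rotation by $\pi\theta/2$, with $\theta$ irrational. Take $V(y)=-2|y|_1$. Then $QV(x)=-|Rx|_1\ge V(x)$. So $Q^nV$ increases and is bounded by $0$, and by (H) it converges uniformly.

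Let $x=(\frac12,\frac12)$. Rotating freely and then jumping to $0$ shows that $\lim_nQ^nV(x)\ge-|x|$.

Conversely, along any path from $x_0=x$,

$$x=R^{-n}x_n-\sum_{t=1}^nR^{-t}(x_t-Rx_{t-1}).$$

Taking the inner product with $x$ gives

$$-Q^nV(x)\ge\frac{|x|^2}{\max_{1\le t\le n}|R^tx|_\infty}\ge|x|+c\min_{1\le t\le n}\operatorname{dist}\big(\tfrac12+t\theta,\mathbb Z\big)^2,$$

with an absolute constant $c$. So the limit is $-|x|$, and the error is at least the last term.

Let any positive sequence $\epsilon_n\to0$ be given. For odd $s$, choose $n(s)\ge s$ with $\epsilon_{n(s)}\le s^{-3}$. By Baire's theorem, some irrational $\theta$ lies within $1/(4s\,n(s))$ of a fraction with denominator $s$ for infinitely many odd $s$. For these $s$ the error at $n(s)$ is at least $c/(16s^2)$, which eventually exceeds $\epsilon_{n(s)}$.

Thus, when $\kappa=0$ and the data are real, convergence from an individual terminal reward can be slower than any prescribed rate along a subsequence.
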